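# Online Eigenvector Learning with Optimal Regret and Quadratic Time per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In online eigenvector learning, also called online variance minimization, matrix multiplicative weights attains the optimal $O(\sqrt{T\log n})$ regret but exponentiates an $n\times n$ matrix in each of the $T$ rounds. Hazan, Kale and Warmuth (2010) asked whether $O(n^2)$ time per round is enough. The best bound we know for near-optimal regret is $\widetilde O(\min\{n^2T^{1/4},n^{\omega}\})$, where $\omega$ is the exponent of matrix multiplication.

We give an algorithm, block matrix multiplicative weights (BMMW), that uses $O(n^2)$ arithmetic operations in every round. Its expected regret against an adaptive adversary is at most $\sqrt{8T\ln(4n)}+O(\log^9 n)$. It keeps the matrix exponential frozen for about $\sqrt T$ rounds and samples from it in batches. Each sample is corrected with a quadratic surrogate, and the gain from this correction cancels the regret caused by the delay.

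We also prove that a learner limited to $q$ matrix–vector products per round suffers regret $\Omega(T/q^2)-O(1)$ in high dimension, so such learners cannot avoid the factor $T^{1/4}$. Against an oblivious adversary, a variant of BMMW has optimal regret with only $T+\widetilde O(T^{3/4})$ products in total.

## 1 Introduction

Matrix multiplicative weights (MMW) (Tsuda et al., 2005; Warmuth and Kuzmin, 2006; Arora and Kale, 2007) is the basic algorithm for online learning with matrices. In each round $t$, a learner picks a unit vector $x_t\in\mathbb R^n$, sees a symmetric matrix $G_t$, and gains $x_t^\top G_tx_t$. It competes with the leading eigenvector of $\sum_tG_t$. MMW has regret $O(\sqrt{T\log n})$, which is optimal because diagonal matrices encode prediction with $n$ experts. However, it computes a matrix exponential in every round, whereas reading $G_t$ takes only $O(n^2)$ time. Hazan et al. (2010) posed closing this gap as an open problem.

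Allen-Zhu and Li (2017) and Carmon et al. (2019) obtained nearly optimal and optimal regret, respectively, at the price of about one approximate eigenvector computation per round. At the required accuracy, this computation takes $\widetilde O(T^{1/4})$ matrix–vector products. Two questions remain. Can optimal regret be reached in $O(n^2)$ time per round, with no overhead that grows with $T$? If so, can it be done with a constant number of matrix–vector products per round?

We answer the first question positively, and show that the answer to the second depends on the adversary. Our starting point is the D-BOCG algorithm of Wan et al. (2021), which was designed to save communication in distributed online learning. It performs its expensive update once per block of rounds, spreads an iterative solver over the next block, and exploits curvature through a regularized quadratic surrogate. Its authors credit the first two devices to Garber and Kretzu (2020). BMMW uses all three.

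- **Delayed updates.** The matrix in the exponent stays fixed during a block of $K\approx\sqrt{T/\log n}$ rounds. Each round receives its own random sample from this matrix, which we call an *anchor*.
- **Iterations in the background.** The $K$ anchors of a block are computed together, during the preceding block, by $\widetilde O(\sqrt K)$ products of an $n\times n$ matrix with an $n\times K$ matrix. Since $\omega<5/2$, this fits into $O(Kn^2)$ operations.
- **A quadratic surrogate.** Playing the anchors themselves would give regret of order $\sqrt{KT}\approx T^{3/4}$. We move each anchor to the maximizer of a strongly concave surrogate of the gains seen so far in the block. This takes one matrix–vector product.

The main new step is that this move recovers the entire loss caused by the delay, except for a constant per block (Lemma 4). Blocks of length about $\sqrt T$ are therefore essentially free.

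To complement this result, we show that matrix–vector learners need $\widetilde\Omega(T^{1/4})$ products per round for optimal regret against an adaptive adversary. Against an oblivious adversary, one anchor can serve a whole block, and $1+o(1)$ products per round suffice on average.

## 2 Related Work

We review algorithms for our problem, and then the uses of blocking closest to ours.

### 2.1 Efficient Algorithms for Online Eigenvector Learning

Perturbed-leader methods (Garber et al., 2015; Kotłowski and Warmuth, 2015) use one eigenvector computation per round, but their regret for dense matrices is $\widetilde O(\sqrt{nT})$. Allen-Zhu and Li (2017) compressed the regularized leader to rank three and obtained $\widetilde O(\sqrt T)$ regret. They also showed that the update of Oja (1982) suffices for i.i.d. matrices.

Carmon et al. (2019) proved that playing the direction of $e^{Y/2}u$ gives $O(\sqrt{T\log n})$ regret. Here $Y$ is the scaled sum of the past matrices and $u$ is a fresh random vector. This is the closest earlier work, and both our anchor distribution and our potential function come from it.

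| Method | Regret | Time per round, dense $G_t$ |
|---|---|---|
| MMW | $O(\sqrt{T\log n})$ | $\widetilde O(n^\omega)$ |
| Allen-Zhu and Li (2017) | $\widetilde O(\sqrt T)$ | $\widetilde O(n^2T^{1/4})$ |
| Carmon et al. (2019) | $O(\sqrt{T\log n})$ | $\widetilde O(n^2T^{1/4})$ |
| BMMW | $O(\sqrt{T\log n}+\log^9n)$ | $O(n^2)$ |

Simchowitz et al. (2018) proved tight matrix–vector lower bounds for offline PCA, and Section 5 is an online counterpart. The recent lower bounds for projection-free online learning (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026) count linear optimization calls over general convex sets, and do not apply here.

### 2.2 Delayed Updates

The lower bound argument of Wan et al. (2021) shows that a learner which receives new information once every $K$ rounds has regret $\Omega(\sqrt{KT})$. In their work and in Garber and Kretzu (2020), this term is hidden beneath a $T^{3/4}$ rate. We have to cancel it instead.

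For distributed experts, Kanade et al. (2012) offset part of the cost of blocking with negative regret earned inside a few randomly chosen blocks. Our correction has the same purpose, and its form resembles Oja's update. We handle the delay of one block by alternating between two copies of the learner, as in Weinberger and Ordentlich (2002). Postponing work so that fast matrix multiplication can do it in bulk is familiar from interior point methods (Cohen et al., 2019).

## 3 Preliminaries

This section fixes the model and collects the known tools that we use.

### 3.1 Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of a symmetric matrix $A$. Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^n$, and let $\ell=\ln(4n)$. The horizon $T$ is known, and the regret is
$$R_T=\lambda_1\Big(\sum_{t=1}^TG_t\Big)-\sum_{t=1}^Tx_t^\top G_tx_t .$$
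Variance minimization is obtained by negating the matrices.

Time is the number of operations on real numbers. Arithmetic, comparisons, scalar square roots, exponentials and logarithms, and drawing a standard Gaussian each cost one unit.

**Definition 1.** A *matrix–vector learner* accesses the matrices only through products $(\sum_sc_sG_s)v$. The sum is over completed rounds, and the coefficients $c_s$ and the vector $v$ are chosen adaptively.

### 3.2 Assumptions

**Assumption 1.** We have $n\ge2$, and every $G_t$ is real symmetric with $\|G_t\|\le1$.

**Assumption 2 (adaptive adversary).** Each $G_t$ is a function of $x_1,\dots,x_{t-1}$ and of the adversary's own randomness, which is independent of the learner's.

Only Section 6 uses the following stronger condition.

**Assumption 3 (oblivious adversary).** The matrices $G_1,\dots,G_T$ are fixed in advance.

### 3.3 Algorithmic Ingredients

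The first lemma is the majorization form of the Golden–Thompson inequality.

**Lemma 1** (Araki, 1990; see also Ando and Hiai, 1994). *For symmetric $Y$ and $H$, the vector of eigenvalues of $Y+H$ is majorized by the vector of eigenvalues of $\ln(e^{Y/2}e^He^{Y/2})$.*

**Lemma 2** (from $\omega<2.373$; Le Gall, 2014). *Two $k\times k$ matrices can be multiplied in $O(k^{19/8})$ operations. Hence, by splitting into $k\times k$ blocks, an $n\times n$ matrix and an $n\times k$ matrix with $k\le n$ can be multiplied in $O(n^2k^{3/8})$ operations.*

**Lemma 3** (following Sachdeva and Vishnoi, 2014). *For $b>0$ and $\delta\in(0,1)$, let*
$$J=\lceil2b+\ln(2/\delta)\rceil,\qquad L=\big\lceil\sqrt{2J\ln(4/\delta)}\big\rceil .$$
*There is a polynomial $p$ of degree at most $L$ with $|p(y)-e^{b(y-1)}|\le\delta$ on $[-1,1]$. Its coefficients in the Chebyshev basis can be computed in $O(J^2)$ operations.*

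Appendix A proves Lemma 3 with these constants.

## 4 Block Matrix Multiplicative Weights (BMMW)

We describe the algorithm, state its guarantees, and then prove them.

### 4.1 The Algorithm

Split the rounds into $B=\lceil T/K\rceil$ consecutive blocks $\mathcal T_1,\dots,\mathcal T_B$ of length $K$. The last block may be shorter. Set $\eta=1/(4K)$ and
$$Y_1=Y_2=0,\qquad Y_{m+2}=Y_m+\eta\sum_{t\in\mathcal T_m}G_t. \tag{1}$$
Odd and even blocks keep separate sums, so $Y_m$ is known a full block before it is needed. The ideal anchor for a round $t\in\mathcal T_m$ is $a(Y_m,u_t)$, where the vectors $u_t\sim\sigma$ are independent and
$$a(Y,u)=\frac{e^{Y/2}u}{\|e^{Y/2}u\|}.$$

**Correcting an anchor.** Consider the $s$-th round of a block. Let $U$ be the sum of the $s-1$ matrices seen so far in the block. For a unit vector $a$, define
$$w(a,U)=Ua-(a^\top Ua)a,$$
which is orthogonal to $a$.

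We will show that moving $a$ by a tangent vector $z$ and renormalizing increases the gain on a matrix $G$ by at least $2z^\top w(a,G)-3\|z\|^2$. We sum this bound over the past rounds of the block, include the quadratic term of the current round, and add the regularizer $-3K\|z\|^2$. This gives the surrogate
$$F_s(z)=2z^\top w(a,U)-3(K+s)\|z\|^2 .$$
As in the strongly convex case of D-BOCG, the regularizer carries one block's worth of curvature. The maximizer of $F_s$ defines our decision:
$$X_s(a,U)=\frac{a+z}{\|a+z\|},\qquad z=\frac{w(a,U)}{3(K+s)}. \tag{2}$$

**Algorithm 1: BMMW**

1. **Input:** block length $K$. Set $Y_1=Y_2=0$ and $\mu_3=\mu_4=1/4$.
2. **For** $m=1,\dots,B$:
   1. Set $U=0$.
   2. **For** $s=1,\dots,|\mathcal T_m|$, with $t=(m-1)K+s$:
      - If $m\le2$, draw $u_t\sim\sigma$ and set $a_t=u_t$. Otherwise $a_t$ has been prepared.
      - Play $x_t=X_s(a_t,U)$, observe $G_t$, and add it to $U$.
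   3. Set $Y_{m+2}=Y_m+\eta U$.
   4. If $m+2\le B$, start Algorithm 2 for block $m+2$, and divide its operations evenly among the rounds of block $m+1$.

**Computing the anchors.** Let
$$\rho=\frac1{2nT^2},\qquad \Lambda=2\ln\frac4\rho,\qquad b=\eta T+\Lambda,\qquad \delta=\frac{\rho^2}{8T}.$$
Let $p$ be the polynomial of Lemma 3 for these $b$ and $\delta$. Let $N$ be the least power of two with $N\ge T^3$. The number $\mu_m$ below is a running upper estimate of $\lambda_1(Y_m)$.

**Algorithm 2: Anchors for block $m$**

1. Draw independent vectors $u_t\sim\sigma$ for $t\in\mathcal T_m$, and a probe $u'_m\sim\sigma$.
2. **If** $K\ge n$: form $E=(I+Y_m/(2N))^N$ by repeated squaring, and apply it to each $u_t$.
3. **Otherwise:** apply $E=p\big(I+(Y_m-\mu_mI)/(2b)\big)$ to all the drawn vectors at once, using the Chebyshev recurrence and Lemma 2. Set
$$\mu_{m+2}=\mu_m+2\ln\frac{2\|Eu'_m\|}{\rho}+\frac14 .$$
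4. **Return** $a_t=Eu_t/\|Eu_t\|$ for $t\in\mathcal T_m$.

If $Eu_t=0$ we set $a_t=u_t$. If $Eu'_m=0$ we set $\mu_{m+2}=\mu_m$.

### 4.2 Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, for every integer $K\ge1$, Algorithm 1 satisfies*
$$\mathbb E[R_T]\le 8K\ell+\frac{T}{4K}+7 .$$
*For every $\gamma\in(0,1)$, with probability at least $1-\gamma-1/T$, the regret is at most this bound plus $\sqrt{2T\ln(1/\gamma)}$.*

**Theorem 2.** *If $K\ge\sqrt{T/(32\ell)}$, Algorithm 1 performs $O\big(n^2(1+K^{-1/8}\ln n)\big)$ operations in every round.*

Substituting a block length gives our main result.

**Corollary 1.** *Let $K=\big\lceil\max\{\sqrt{T/(32\ell)},\,\ell^8\}\big\rceil$. Under Assumptions 1 and 2, for all $n$ and $T$, Algorithm 1 performs $O(n^2)$ operations in every round, and*
$$\mathbb E[R_T]\le\sqrt{8T\ell}+8\ell^9+8\ell+7 .$$

**Remark 1.** The bound is $O(\sqrt{T\log n})$ once $T\ge\ell^{17}$. For shorter horizons, the choice $K=\lceil\sqrt{T/(32\ell)}\rceil$ removes the term $8\ell^9$ and costs at most $O(n^2\log n)$ per round.

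**Remark 2.** The result covers linear gains $\langle C_t,X\rangle$ with $\|C_t\|\le1$ over the unit trace norm ball in $\mathbb R^{n_1\times n_2}$. Take $n=n_1+n_2$ and $G_t=\begin{pmatrix}0&C_t\\C_t^\top&0\end{pmatrix}$. When $x_t=(y,y')$, play $2yy'^\top$. This matrix has trace norm at most one and gain $x_t^\top G_tx_t$.

### 4.3 Analysis

#### 4.3.1 Proof of Theorem 1

We need three lemmas. The first is deterministic, and concerns a single anchor used throughout a block.

**Lemma 4.** *Let $a$ be a unit vector, let $k\le K$, and let $G_1,\dots,G_k$ satisfy Assumption 1. Put $U_s=\sum_{r\le s}G_r$ and $x_s=X_s(a,U_{s-1})$. Then*
$$\sum_{s=1}^kx_s^\top G_sx_s\ \ge\ \frac1\eta\ln\big(a^\top e^{\eta U_k}a\big)-\frac14 .$$

*Proof.* Write
$$h_s=w(a,G_s),\qquad w_s=w(a,U_s)=\sum_{r\le s}h_r,\qquad c_s=3(K+s),\qquad z_s=\frac{w_{s-1}}{c_s}.$$
We have $\|h_s\|\le1$ and $z_s\perp a$, so $z_s^\top G_sa=z_s^\top h_s$. Therefore
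$$x_s^\top G_sx_s-a^\top G_sa=\frac{2z_s^\top h_s+z_s^\top G_sz_s-\|z_s\|^2a^\top G_sa}{1+\|z_s\|^2}\ge\frac{\beta_s}{1+\|z_s\|^2},$$
where $\beta_s=2z_s^\top h_s-2\|z_s\|^2$. Since $\beta_s\le2\|z_s\|-2\|z_s\|^2\le1/2$, the last fraction is at least $\beta_s-\|z_s\|^2/2$. Thus
$$x_s^\top G_sx_s\ge a^\top G_sa+2z_s^\top h_s-3\|z_s\|^2. \tag{3}$$

Next, since $c_s-c_{s-1}=3$,
$$\frac{\|w_s\|^2}{c_s}-\frac{\|w_{s-1}\|^2}{c_{s-1}}=\frac{2w_{s-1}^\top h_s+\|h_s\|^2}{c_s}-\frac{3\|w_{s-1}\|^2}{c_sc_{s-1}}\le2z_s^\top h_s-3\|z_s\|^2+\frac1{c_s}.$$
We sum this over $s$ and combine it with (3). As $c_k\le6K$ and $\sum_{s\le k}1/c_s\le(\ln2)/3<1/4$, we obtain
$$\sum_{s=1}^kx_s^\top G_sx_s\ge a^\top U_ka+\frac{\|w_k\|^2}{6K}-\frac14. \tag{4}$$

Finally, let $D=U_k-(a^\top U_ka)I$. Then $a^\top Da=0$, $Da=w_k$, and $\|\eta D\|\le2\eta K=1/2$. The inequality $e^y\le1+y+\frac23y^2$ holds for $|y|\le1/2$, and it gives $a^\top e^{\eta D}a\le1+\frac23\eta^2\|w_k\|^2$. Hence
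$$\frac1\eta\ln\big(a^\top e^{\eta U_k}a\big)\le a^\top U_ka+\frac{2\eta}3\|w_k\|^2=a^\top U_ka+\frac{\|w_k\|^2}{6K}.$$
Together with (4), this proves the lemma. ∎

The second lemma connects this bound to the potential of Carmon et al. (2019),
$$\Phi(Y)=\int\ln(u^\top e^Yu)\,d\sigma(u).$$

**Lemma 5.** *We have $\Phi(0)=0$. For all symmetric $Y$ and $H$, we have $\Phi(Y)\ge\lambda_1(Y)-\ell$ and*
$$\Phi(Y+H)-\Phi(Y)\le\int\ln\big(a(Y,u)^\top e^Ha(Y,u)\big)\,d\sigma(u).$$

*Proof.* Let $\varphi(y)=\int\ln\big(\sum_ie^{y_i}u_i^2\big)\,d\sigma(u)$, where $u_i$ is the $i$-th coordinate of $u$. By rotation invariance, every positive definite matrix $A$ satisfies
$$\int\ln(u^\top Au)\,d\sigma(u)=\varphi\big(\ln\lambda_1(A),\dots,\ln\lambda_n(A)\big).$$
The function $\varphi$ is convex and symmetric in its coordinates, so it is monotone under majorization. Lemma 1 now gives
$$\Phi(Y+H)\le\int\ln\big(u^\top e^{Y/2}e^He^{Y/2}u\big)\,d\sigma(u).$$
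The argument of this logarithm equals $(u^\top e^Yu)\cdot a(Y,u)^\top e^Ha(Y,u)$, which proves the displayed claim.

For the lower bound, keep only the top eigenvalue to get $\Phi(Y)\ge\lambda_1(Y)+\int\ln u_1^2\,d\sigma$. For a standard Gaussian vector $g$, the integral equals
$$\mathbb E\ln g_1^2-\mathbb E\ln\|g\|^2\ge-\gamma_0-\ln2-\ln n\ge-\ell,$$
where $\gamma_0<\ln2$ is Euler's constant. ∎

The third lemma controls the error of Algorithm 2.

**Lemma 6.** *With probability at least $1-1/T$, we have $\|a_t-a(Y_m,u_t)\|\le1/T$ for all $m$ and all $t\in\mathcal T_m$. This holds for either branch of Algorithm 2, whatever the value of $K$.*

*Proof.* The anchors are exact for $m\le2$. For $m\ge3$, we use
$$\left\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\right\|\le\frac{2\|y-y'\|}{\|y'\|}.$$
It therefore suffices to find a positive multiple $E^\star$ of $e^{Y_m/2}$ such that each vector $u$ drawn for block $m$ satisfies
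$$\|Eu-E^\star u\|\le\frac{\|E^\star u\|}{2T}. \tag{5}$$

*Repeated squaring.* Every eigenvalue $y$ of $Y_m$ has $|y|\le\eta T\le T/4$. Hence
$$\Big|N\ln\Big(1+\frac y{2N}\Big)-\frac y2\Big|\le\frac{y^2}{4N}\le\frac1{64T}.$$
The matrices $E$ and $E^\star=e^{Y_m/2}$ share an eigenbasis, so (5) holds for every $u$.

*Polynomial approximation.* The vectors for block $m$ are drawn after $Y_m$ is fixed. For any unit vector $e$, we have $\Pr_{u\sim\sigma}(|u^\top e|<\rho)\le\rho\sqrt n$. At most $2T$ vectors are drawn in total. So, with probability at least $1-1/T$, each of them has inner product at least $\rho$ in absolute value with a leading unit eigenvector of its matrix $Y_m$.

On this event, we prove by induction that
$$\lambda_1(Y_m)\le\mu_m\le\lambda_1(Y_m)+\Lambda. \tag{6}$$
This holds for $m=3,4$, because then $\|Y_m\|\le1/4$.

Assume (6) for $m$, and put $E^\star=e^{(Y_m-\mu_mI)/2}$. The spectrum of $I+(Y_m-\mu_mI)/(2b)$ lies in $[0,1]$, so Lemma 3 gives $\|E-E^\star\|\le\delta$. Each drawn vector $u$ satisfies
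$$\rho\, e^{(\lambda_1(Y_m)-\mu_m)/2}\le\|E^\star u\|\le e^{(\lambda_1(Y_m)-\mu_m)/2}. \tag{7}$$
The left side is at least $\rho e^{-\Lambda/2}=\rho^2/4=2T\delta$, which proves (5).

In particular, $\|Eu'_m\|/\|E^\star u'_m\|\in[1/2,3/2]$. By (7),
$$\lambda_1(Y_m)\le\mu_m+2\ln\frac{2\|Eu'_m\|}\rho\le\lambda_1(Y_m)+2\ln\frac3\rho .$$
Since $\|Y_{m+2}-Y_m\|\le1/4$ and $2\ln(3/\rho)+1/2\le\Lambda$, inequality (6) follows for $m+2$. ∎

We now prove the theorem. Let $t$ be the $s$-th round of block $m$, and let $U_{<t}$ be the sum of the earlier matrices in that block. For unit vectors $a$, define
$$g_t(a)=X_s(a,U_{<t})^\top G_t\,X_s(a,U_{<t}).$$
The learner gains $g_t(a_t)$. Also define
$$g_t^\circ=g_t\big(a(Y_m,u_t)\big),\qquad\bar g_t=\int g_t\big(a(Y_m,u)\big)\,d\sigma(u).$$
Then
$$R_T=\Big[\lambda_1\Big(\sum_tG_t\Big)-\sum_t\bar g_t\Big]+\sum_t(\bar g_t-g_t^\circ)+\sum_t\big(g_t^\circ-g_t(a_t)\big). \tag{8}$$

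**The first term.** Fix the realized matrices. Lemma 4 holds for every anchor, so we may apply it to $a(Y_m,u)$ and integrate over the dummy variable $u$. This step needs no independence. With Lemma 5 and (1), it gives
$$\sum_{t\in\mathcal T_m}\bar g_t\ge\frac{\Phi(Y_{m+2})-\Phi(Y_m)}\eta-\frac14 .$$
We have $Y_{B+1}+Y_{B+2}=\eta\sum_tG_t$, and $\lambda_1$ is subadditive. Summing over the blocks therefore yields
$$\sum_t\bar g_t\ge\frac{\Phi(Y_{B+1})+\Phi(Y_{B+2})}\eta-\frac B4\ge\lambda_1\Big(\sum_tG_t\Big)-\frac{2\ell}\eta-\frac B4 .$$
So the first term of (8) is always at most $8K\ell+T/(4K)+1/4$.

**The second term.** Let $\mathcal F_t$ be generated by the adversary's randomness, all the probes, and $u_1,\dots,u_t$. Although the anchors are computed together, $a_t$ is a function of $u_t$, $Y_m$ and $\mu_m$ alone. Moreover, $\mu_m$ depends only on probes and on matrices from earlier blocks.

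By induction and Assumption 2, the matrices $G_1,\dots,G_t$ are $\mathcal F_{t-1}$-measurable. Since $u_t$ is independent of $\mathcal F_{t-1}$, we get $\mathbb E[g_t^\circ\mid\mathcal F_{t-1}]=\bar g_t$. The second term thus has mean zero. As $g_t^\circ\in[-1,1]$, the Azuma–Hoeffding inequality bounds it by $\sqrt{2T\ln(1/\gamma)}$ with probability at least $1-\gamma$.

**The third term.** For unit vectors $a$ and $a'$,
$$\|w(a,U)-w(a',U)\|\le4\|U\|\,\|a-a'\|.$$
Since $\|U_{<t}\|\le(K+s)/2$, the map $a\mapsto a+z$ in (2) is $5/3$-Lipschitz. Normalization is nonexpansive outside the open unit ball, and $x\mapsto x^\top G_tx$ is $2$-Lipschitz on the sphere. Hence $g_t$ is $4$-Lipschitz.

The third term is therefore at most $4$ on the event of Lemma 6, and at most $2T$ otherwise. Its expectation is at most $6$.

Adding the three bounds proves both claims of Theorem 1. ∎

#### 4.3.2 Proof of Theorem 2

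Evaluating (2) and updating $U$ and $Y_{m+2}$ take $O(n^2)$ operations. It remains to bound the cost of Algorithm 2, which is shared among $K$ rounds. The hypothesis says that $T\le32K^2\ell$.

Suppose that $K\ge n$. Then $\ln T=O(\ln K)$, so the squarings cost
$$O(n^{19/8}\ln K)=O(n^2K^{3/8}\ln K)=O(n^2K).$$
Applying $E$ to the vectors also costs $O(n^2K)$.

Suppose that $K<n$. Then $\ln T$, $\Lambda$ and $\ln(1/\delta)$ are all $O(\ln n)$, and $\eta T\le8K\ell$. The parameters of Lemma 3 satisfy
$$J=O(K\ln n),\qquad L=O(\sqrt K\ln n).$$
The coefficients of $p$ cost $O(K^2\ln^2n)=O(Kn^2)$ operations, and are computed during the first block.

The Chebyshev recurrence makes at most $L$ products of an $n\times n$ matrix with a matrix of at most $K+1\le n$ columns. By Lemma 2, it costs
$$O(Ln^2K^{3/8})=O(n^2K^{7/8}\ln n).$$
Dividing by $K$ completes the proof. ∎

## 5 Lower Bounds

BMMW groups many matrix–vector products into a few matrix products. We now show that, against an adaptive adversary, the number of underlying matrix–vector products cannot be reduced substantially.

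### 5.1 Matrix–Vector Learners

The adversary penalizes every direction that has already been played. This forces the learner to find $T$ orthogonal near-leading eigenvectors. The hardness of that offline task was established, in a sharper form and for a different ensemble, by Simchowitz et al. (2018). We give a direct argument, based on two lemmas proved in Appendices B and C.

In this section, $W$ is a symmetric $n\times n$ matrix with independent centered Gaussian entries on and above the diagonal. Their variance is $2/n$ on the diagonal and $1/n$ off it.

**Lemma 7.** *Let $v_1,\dots,v_k$ be orthonormal, with $k^2\le n$. Suppose that each $v_j$ is a function of $Wv_1,\dots,Wv_{j-1}$ and of independent randomness. Let $Q_j$ be the projection onto the orthogonal complement of $v_1,\dots,v_j$. Put $d_j=v_j^\top Wv_j$, $r_j=Q_jWv_j$ and $\Gamma=[r_1,\dots,r_k]$. Then*
$$\mathbb E\Big[\|\Gamma^\top\Gamma-I\|_F^2+\sum_jd_j^2\Big]\le\frac{5k^2}n .$$

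**Lemma 8.** *If $S\in\mathbb R^{M\times M}$ is strictly lower triangular and $\|S\|\le1$, then*
$$\lambda_k(S+S^\top)\le2-\frac{2k^2}{M^2}\qquad(1\le k\le M).$$

For $k=1$, a sharper inequality is due to Haagerup and de la Harpe (1992).

**Theorem 3.** *Let $q\ge1$ be an integer and let $n\ge90q^2T^5$. For every randomized matrix–vector learner that makes at most $qT$ products in total, there is an adversary satisfying Assumptions 1 and 2 such that*
$$\mathbb E[R_T]\ge\frac{T}{78(q+1)^2}-5 .$$

*Proof.* **The adversary.** It draws $W$ and maintains orthonormal vectors $e_1,e_2,\dots$. Let $P_t$ be the projection onto the span of $e_1,\dots,e_t$, with $P_0=0$. In round $t$, it plays
$$G_t=\tfrac14(W-P_{t-1}).$$
It then lets $e_t$ be the normalization of $x_t-P_{t-1}x_t$. If that vector is zero, it picks a new orthogonal unit vector by a fixed rule.

When $\|W\|>3$, it plays zero matrices instead, so Assumption 1 always holds. We analyze the run without this exception, extending the learner arbitrarily to invalid inputs. The two runs agree on the event used below.

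**The explored subspace.** The projections $P_t$ are determined by the learner's decisions. Each of its products can therefore be answered with one product with $W$. Treat $e_1,\dots,e_T$ as further queries, orthonormalize all queries, and pad if necessary. This produces adaptively chosen orthonormal vectors $v_1,\dots,v_M$, with $M=(q+1)T$, whose span contains every $e_t$.

For the analysis, append $T$ more vectors. Let $v_{M+1}$ be a unit vector orthogonal to the earlier ones, and let $v_{j+1}=r_j/\|r_j\|$ for $M<j<M+T$.

Set $\varepsilon=1/T$ and apply Lemma 7 with $k=M+T\le3qT$. We use Markov's inequality and the bound $\Pr(\|W\|>2+\varepsilon)\le2e^{-n\varepsilon^2/4}$ (Davidson and Szarek, 2001). They show that
$$\|W\|\le2+\varepsilon,\qquad\|\Gamma^\top\Gamma-I\|\le\varepsilon,\qquad\max_j|d_j|\le\varepsilon \tag{9}$$
fails with probability at most $45q^2T^4/n+2e^{-n/(4T^2)}\le1/T$. Assume that (9) holds.

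**The comparator.** Let $y=T^{-1/2}\sum_{j>M}v_j$. This unit vector is orthogonal to every $e_t$. On the appended vectors, $W$ is tridiagonal, with diagonal entries $d_j$ and off-diagonal entries $\|r_j\|\ge1-\varepsilon$. Thus
$$y^\top Wy\ge2(1-\varepsilon)^2-\varepsilon\ge2-5\varepsilon,$$
and so
$$4\lambda_1\Big(\sum_tG_t\Big)\ge2T-5. \tag{10}$$

**The learner.** Let $V=[v_1,\dots,v_M]$ and $S=V^\top[r_1,\dots,r_M]$. The matrix $S$ is strictly lower triangular, it satisfies $\|S\|\le1+\varepsilon/2$, and
$$V^\top WV=S+S^\top+\operatorname{diag}(d_1,\dots,d_M).$$
Lemma 8 gives $\lambda_k(V^\top WV)\le2+2\varepsilon-2k^2/M^2$.

Let $H=(2+\varepsilon)I-W$, so that $0\preceq H\preceq6I$. By Ky Fan's maximum principle,
$$\sum_{t=1}^Te_t^\top He_t\ge\sum_{k=1}^T\Big(\frac{2k^2}{M^2}-\varepsilon\Big)\ge\frac{2T}{3(q+1)^2}-1. \tag{11}$$

Put $\theta_t=\|P_{t-1}x_t\|$. Then $\|x_t-e_t\|^2=2-2\sqrt{1-\theta_t^2}\le2\theta_t^2$. The triangle and Cauchy–Schwarz inequalities give
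$$e_t^\top He_t\le\big(\|H^{1/2}x_t\|+\sqrt{12}\,\theta_t\big)^2\le13\big(x_t^\top Hx_t+\theta_t^2\big).$$
Consequently,
$$4x_t^\top G_tx_t=2+\varepsilon-x_t^\top Hx_t-\theta_t^2\le2+\varepsilon-\frac{e_t^\top He_t}{13}.$$

Summing this and using (10) and (11), we find that $R_T\ge T/(78(q+1)^2)-2$ whenever (9) holds. Otherwise $R_T\ge-2T$, and this case has probability at most $1/T$. Taking expectations proves the theorem. ∎

### 5.2 Discussions

Take $n=90T^6$. Theorem 3 shows that $O(\sqrt{T\log n})$ regret requires $\Omega((T/\log T)^{1/4})$ products per round on average. The product counts of Allen-Zhu and Li (2017) and Carmon et al. (2019) are thus optimal up to logarithmic factors against adaptive adversaries.

With a constant number of products per round, the regret is linear in $T$. Yet Corollary 1 gives optimal regret in the time needed for a constant number of such products. The saving comes from applying the same matrix to many vectors at once, which is what the delayed update makes possible.

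## 6 An Extension of BMMW to the Oblivious Setting

An oblivious adversary cannot react to an anchor after seeing it, so anchors can be reused. This removes the need for fast matrix multiplication.

### 6.1 The Algorithm

We make three changes to BMMW.

1. Draw one vector $u\sim\sigma$ for each block, and use the resulting anchor $a$ in all rounds of that block.
2. Always use the polynomial branch of Algorithm 2, applied to this vector and the probe.
3. Store the vector $Ua$ in place of the matrix $U$, and update it with the product $G_ta$.

Since (2) depends on $U$ only through $Ua$, the result is a matrix–vector learner.

### 6.2 Theoretical Guarantees

**Theorem 4.** *Let $K=\lceil\sqrt{T/(32\ell)}\rceil$. Under Assumptions 1 and 3, this variant satisfies*
$$\mathbb E[R_T]\le\sqrt{8T\ell}+8\ell+7 .$$
*It makes one product with each $G_t$, and a total of $O\big(T^{3/4}\ell^{1/4}\ln(nT)\big)$ products with the matrices $Y_m$.*

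### 6.3 Analysis

Consider the decomposition (8). The bounds on its first and third terms are unchanged. Under Assumption 3, the functions $g_t$ and the matrices $Y_m$ are deterministic. Hence $\mathbb E[g_t^\circ]=\bar g_t$, even though the rounds of a block share their random vector. The expectation bound of Theorem 1 follows, and substituting $K$ gives the stated regret.

Each block makes at most $2L$ products with $Y_m$. Since $\eta T\le8K\ell$, we have $L=O(\sqrt K\ln(nT))$. There are $B\le2T/K$ blocks, so the total is
$$O\big(TK^{-1/2}\ln(nT)\big)=O\big(T^{3/4}\ell^{1/4}\ln(nT)\big).$$
This proves Theorem 4. ∎

## 7 Conclusion and Future Work

Online eigenvector learning admits the optimal worst-case regret, up to an additive term polylogarithmic in $n$, with $O(n^2)$ operations in every round. For optimal regret, matrix–vector learners need $\widetilde\Theta(T^{1/4})$ products per round against adaptive adversaries in high dimension. Against oblivious adversaries, about one product per round suffices.

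Three limitations remain. First, our bounds depend on $T$. We do not recover the finer guarantee of MMW in terms of the loss of the best vector. Second, the adaptive result uses matrix multiplication with exponent below $5/2$ and exact real arithmetic. It is a complexity result, and we have not studied finite precision or run experiments. Third, we treat linear gains only. It would be interesting to know whether the correction in Lemma 4 extends to nonlinear losses or to subspaces of higher rank.

## Appendix A. Proof of Lemma 3

Let $C_k$ be the Chebyshev polynomial of degree $k$, and let $Z_j$ be a sum of $j$ independent uniform signs. From $\cos^j\theta=\mathbb E\cos(Z_j\theta)$ we get $y^j=\mathbb E\,C_{|Z_j|}(y)$. Define
$$p(y)=\sum_{j=0}^J\frac{e^{-b}b^j}{j!}\,\mathbb E\big[C_{|Z_j|}(y)\,\mathbf 1\{|Z_j|\le L\}\big].$$
Without the two truncations, the right side equals $e^{b(y-1)}$. Since $|C_k|\le1$ on $[-1,1]$, the error there is at most
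$$\Pr(\mathrm{Poisson}(b)>J)+\max_{j\le J}\Pr(|Z_j|>L)\le e^{(e-1)b-J}+2e^{-L^2/(2J)}\le\delta .$$
Pascal's recurrence gives the laws of $Z_0,\dots,Z_J$, and hence the coefficients of $p$, in $O(J^2)$ operations. ∎

## Appendix B. Proof of Lemma 7

We use the Gaussian conditioning argument that also underlies Simchowitz et al. (2018). Condition on the independent randomness and on $Wv_1,\dots,Wv_{j-1}$. We claim that the compression of $W$ to the orthogonal complement of $v_1,\dots,v_{j-1}$ is again a symmetric Gaussian matrix with the same entry variances.

This is clear for $j=1$. For the inductive step, orthogonal invariance lets us choose a basis of the complement that begins with $v_j$. The components of $Wv_j$ along the earlier queries are already known by symmetry. Its other components form the first column of the compression, which is independent of the remaining block. This proves the claim.

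It follows that, given the past, $d_j\sim\mathcal N(0,2/n)$ and $r_j\sim\mathcal N(0,Q_j/n)$. For $i<j$, we obtain
$$\mathbb E(r_i^\top r_j)^2\le\frac1n,\qquad\mathbb E\big(\|r_j\|^2-1\big)^2=\frac{2(n-j)+j^2}{n^2}\le\frac3n,\qquad\mathbb Ed_j^2=\frac2n .$$
Summing over all entries gives at most $(k^2+4k)/n\le5k^2/n$. ∎

## Appendix C. Proof of Lemma 8

By continuity we may assume that $\|S\|<1$, so that $D=I-SS^\top\succ0$. For $\phi\in[0,\pi/2]$, let
$$A(\phi)=\cos\phi\,(I+SS^\top)-S-S^\top .$$
Then
$$A(\phi)+\mathrm i\sin\phi\,D=(e^{\mathrm i\phi}I-S)(I-e^{-\mathrm i\phi}S^\top).$$
Both factors are triangular, so the determinant of the product is $e^{\mathrm iM\phi}$.

Let $\alpha_1(\phi),\dots,\alpha_M(\phi)$ be the ordered eigenvalues of $D^{-1/2}A(\phi)D^{-1/2}$. They are continuous in $\phi$, and
$$\det D\cdot\prod_{j=1}^M\big(\alpha_j(\phi)+\mathrm i\sin\phi\big)=e^{\mathrm iM\phi}.$$
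Since $A(0)=(I-S)(I-S)^\top\succ0$, every $\alpha_j(0)$ is positive. The arguments of the factors, taken in $[0,\pi)$, are therefore continuous and vanish at $\phi=0$. Their sum is congruent to $M\phi$ modulo $2\pi$, so by continuity it equals $M\phi$.

Suppose that $\lambda_k(S+S^\top)\ge2\cos\phi$. Since $A(\phi)\preceq2\cos\phi\,I-S-S^\top$, the matrix $A(\phi)$ has at least $k$ nonpositive eigenvalues. By Sylvester's law of inertia, at least $k$ of the $\alpha_j(\phi)$ are nonpositive. Each of them contributes an argument of at least $\pi/2$, so $M\phi\ge k\pi/2$.

Letting $\phi$ increase to $\pi k/(2M)$, we conclude that
$$\lambda_k(S+S^\top)\le2\cos\frac{\pi k}{2M}.$$
The lemma follows from $\cos(\pi y/2)\le1-y^2$ for $y\in[0,1]$. ∎
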